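# Tier Formation in Sequential Logistic PCA (SLPCA): Quantized Growth Rates of the Loadings in Streaming Binary-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Logistic PCA (SLPCA) reduces the dimension of a binary stream by alternating a ridge-penalized fit of the current score with a gradient step on the loadings. Kang and Spanos observed that the loading norm grows and the scores decay. We ask whether the individual loadings grow at the same rate, and answer this for rank one. On any noisy stream, stationary or not, the loadings almost surely sort themselves into a random number $k$ of tiers. Under a constant step size, the $i$-th tier grows at the exact order $t^{(2i-1)/(4k)}\sqrt{\log t}$. With $P\ge3$ variables, each of the $2^PP!$ signed orderings into $P$ tiers has positive probability, from every nonzero start. We also obtain the sharp worst-case growth rate of the norm and the limiting loss of the fully ordered states. In particular, the sequential loss need not converge to the batch loss, even for i.i.d. data.

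## I. Introduction

Streams of binary states, such as the ON/OFF records of appliances, are often summarized by a single latent profile. Logistic PCA (LPCA) does so by factorizing the matrix of log-odds [2], [3]. Kang and Spanos [1] proposed a sequential version, SLPCA. In their rank-one simulations the loading norm keeps increasing while the scores decrease, and they left the decay of the scores for future study. They bound the squared norm by a multiple of the sum of the step sizes.

The usual theory of online factorization does not describe this regime. It keeps the loadings in a compact set, by a constraint in [4] and by an assumption in the categorical models of [5]. Divergence has been studied in other settings. Very large loadings are reported numerically for batch LPCA [6], and separable logistic regression diverges logarithmically [7]. The closest mechanism is that of Arora, Li and Lyu [8]. Their norm recursion for scale-invariant losses gives growth of order $t^{1/4}$ under a constant step and persistent gradient noise. A related scale drift in linear autoencoders is analyzed in [9].

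In this work, we show that the coordinates of one loading vector can diverge with different exponents, and we determine these exponents. We know of no earlier result of this kind for LPCA. We start from the balance identity in Lemma 3 of [1], an instance of the symmetry identities in [10]. The new step is a two-sided estimate of how much squared norm passes from the small loadings to the large ones.

Section II gives the algorithm and the data model. Section III contains the convergence analysis, and Section IV applies it to a simple binary-state system. Section V concludes. The longer proofs are in the Appendix.

## II. Algorithm Framework

We work in rank one, as do the experiments of [1]. The observations are $x_t\in\{-1,1\}^P$, and $[P]=\{1,\dots,P\}$. Put

$$\ell(z)=\log(1+e^{-z}),\qquad \psi(z)=\frac1{1+e^z},\qquad \phi(z)=z\psi(z).$$

### A. Batch Logistic PCA (BLPCA)

The loss of a score $a\in\mathbb R$ and a loading vector $v\in\mathbb R^P$ is $h_t(a,v)=\sum_j\ell(ax_{tj}v_j)$. For $\gamma,\lambda>0$, the batch solution $(a^*,v^*)$ is a global minimizer of

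$$\sum_{t=1}^N\Big(h_t(a_t,v)+\frac\gamma2a_t^2\Big)+\frac\lambda2\|v\|^2. \tag{1}$$

### B. Sequential Logistic PCA (SLPCA)

Fix $v_0\ne0$. Algorithm 1 of [1] lets $a_t$ minimize $h_t(a,v_{t-1})+\gamma a^2/2$ and then takes a gradient step in $v$. With the margins $z_{tj}=a_tx_{tj}v_{t-1,j}$, this reads

$$\gamma a_t=\sum_jx_{tj}v_{t-1,j}\,\psi(z_{tj}), \tag{2}$$

$$v_{tj}=v_{t-1,j}+\eta_t\,a_tx_{tj}\,\psi(z_{tj}). \tag{3}$$

We allow $\eta_t=\eta t^{-\alpha}$ with any $\eta>0$ and $0\le\alpha<1$. The two schedules of [1] are $\alpha=0$ and $\alpha=1/2$. Time is measured by $\tau_t=\sum_{s\le t}\eta_s$.

### C. Noisy Streams and Tiers

**Definition 1 (Noisy Stream).** Let $\mathcal F_t$ be the history up to time $t$. The stream is *noisy* if there is $p>0$ such that $\Pr(x_t\in\{x,-x\}\mid\mathcal F_{t-1})\ge p$ for all $t$ and all $x\in\{-1,1\}^P$.

**Example 1.** An i.i.d. stream with full support is noisy. So is any periodic or adaptively chosen stream whose bits are then flipped independently with a fixed probability in $(0,1)$.

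We write $f\asymp g$ when $f/g$ lies between two positive constants, and put

$$\theta_{i,k}(T)=T^{(2i-1)/(4k)}\sqrt{\log T}.$$

**Definition 2 (Tiers).** A trajectory has $k\ge1$ *tiers* $B_1,\dots,B_k$, with signs $s_j\in\{-1,1\}$, if these sets are disjoint and nonempty and, as $t\to\infty$,

$$s_jv_{tj}\asymp\theta_{i,k}(\tau_t)\quad (j\in B_i),\qquad v_{tj}=O\big(\tau_t^{-1/(4k)}\sqrt{\log\tau_t}\big)\quad(j\in B_0).$$

Here $B_0$ is the possibly empty set of remaining coordinates. The implied constants may depend on the trajectory.

## III. Convergence Analysis

### A. Evaluation Functions

Following [1], we consider the batch loss, the sequential loss and the Regret function:

$$C_N=\frac1N\sum_{t\le N}h_t(a_t^*,v^*),\qquad \widehat C_N=\frac1N\sum_{t\le N}h_t(a_t,v_N),\qquad \widehat{Re}_N=\frac1N\sum_{t\le N}h_t(a_t,v_t).$$

### B. One-Step Estimates

Within step $t$ we write $v,x,a,z_j$ for $v_{t-1},x_t,a_t,z_{tj}$, and $\Delta$ for the change in that step. Replacing $x$ by $-x$ negates $a$ and leaves (3) unchanged, so we may take $a\ge0$ when convenient. In this section, $c$ and $C$ are positive constants depending only on $P,\gamma,\eta$. For $S\subseteq[P]$ let

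$$Y_S=\sum_{j\in S}v_j^2,\qquad \Phi_S=\sum_{j\in S}\phi(z_j).$$

**Lemma 1.** *The score has the sign of $\langle x,v\rangle$, and $|a|\ge|\langle x,v\rangle|/(2\gamma+\|v\|^2/2)$. Moreover,*

$$\Phi_{[P]}=\gamma a^2,\qquad \Delta Y_S=2\eta_t\Phi_S+\eta_t^2a^2\sum_{j\in S}\psi(z_j)^2. \tag{4}$$

*Finally, $|a|\le C$, $|\phi(z_j)|\le P$ and $z_j\ge-P$, and both $|\Delta v_j|$ and $|\Delta Y_S|$ are at most $C\eta_t$.*

*Proof.* As a function of $a$, the right side of (2) is nonincreasing, is $\|v\|^2/4$-Lipschitz, and equals $\langle x,v\rangle/2$ at zero. This gives the first sentence. Multiplying (2) by $a$ and squaring (3) give (4).

Since $\phi\le1/2$, we get $\gamma a^2\le P/2$ and $\phi(z_j)\ge-P/2$. Since $\phi(z)\le z/2$, we get $z_j\ge-P$. The bounds on the increments follow. ∎

For nonempty $U\subseteq[P]$, let $W=\min_{j\in U}|v_j|$ and $w=\max_{j\notin U}|v_j|$, with $w=0$ if $U=[P]$. Define

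$$\epsilon_U=\frac wW+\frac{\log(3+W)}{W^2},\qquad J_U=\epsilon_U\log\frac1{\epsilon_U},\qquad b=\frac{\log W}{W}.$$

We set $\epsilon_U=\infty$ if $W=0$. Thus $\epsilon_U$ is small when the loadings in $U$ are large and dominate all the others.

Let $x^U$ be the pattern equal to $\operatorname{sgn}v_j$ on $U$ and to $-\operatorname{sgn}v_j$ off $U$, where $\operatorname{sgn}0=1$. Let $I_t^U$ be the indicator of $x_t=\pm x^U$, and write $I_t=I_t^{[P]}$.

**Lemma 2.** *There is $\epsilon_0>0$ such that, whenever $\epsilon_U\le\epsilon_0$:*

1. *$\Phi_U\le CJ_U$ and $\eta_t(cJ_UI_t^U-C\epsilon_U)\le\Delta Y_U\le C\eta_tJ_U$.*
2. *If $|a|\ge2b$, then $\Phi_{U^c}\ge\gamma a^2/2$.*
3. *If $I_t=1$, then $|a|\ge b$.*

*Proof.* Take $a\ge0$, and write $\epsilon=\epsilon_U$ and $\Lambda=\log(1/\epsilon)$. As $\epsilon\ge W^{-2}$, the number $W$ is large and $\Lambda\le2\log W$. For $S=U$, the last term of (4) equals $\eta_t^2\sum_U\phi(z_j)^2/v_j^2$, which lies in $[0,C\eta_t\epsilon]$. For part 1 it therefore suffices to estimate $\Phi_U$. By (4),

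$$|\Phi_U|=|\gamma a^2-\Phi_{U^c}|\le\gamma a^2+Paw. \tag{5}$$

If some margin in $U$ is negative, then $aW\le P$ by Lemma 1, and (5) gives $|\Phi_U|\le C\epsilon$. Otherwise $\Phi_U\ge0$. In that case (5) gives $\Phi_U\le C\epsilon\Lambda$ when $aW\le\Lambda$, and $\phi(z)\le ze^{-z}$ gives the same bound when $aW\ge\Lambda$.

Now let $x=x^U$. Equation (2) gives

$$\psi(aW)\le\gamma a/W+Pw/W. \tag{6}$$

If $aW<\Lambda/2$, this says $\sqrt\epsilon/2\le C\epsilon$, which is false for small $\epsilon_0$. Hence $aW\ge\Lambda/2$ and

$$\Phi_U\ge\gamma a^2+aw/2\ge c\Lambda\,(\Lambda/W^2+w/W).$$

Either $w/W\ge\epsilon/2$, or else $\epsilon\le2\log(3+W)/W^2$ and so $\Lambda\ge\log W$. In both cases $\Phi_U\ge c\Lambda\epsilon$. This proves part 1.

If $a\ge2b$, Lemma 1 forces all margins in $U$ to be positive, hence at least $2\log W$. Then $\Phi_U\le2P\log W/W^2\le\gamma a^2/2$, which is part 2.

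If $I_t=1$, all terms of (2) are nonnegative. Then $a\le b$ would give $\gamma b\ge W\psi(\log W)\ge1/2$, which is false for large $W$. ∎

Put $S^U(m,n)=\sum_{m<t\le n}\eta_t(I_t^U-p/2)$.

**Lemma 3.** *For a noisy stream and $u>0$,*

$$\Pr\Big(\inf_{n>m}S^U(m,n)<-u\eta_{m+1}\ \Big|\ \mathcal F_m\Big)\le e^{-u}.$$

*Proof.* For $0\le\kappa\le1$ we have $E(e^{-\kappa I_t^U}\mid\mathcal F_{t-1})\le1-p\kappa/2\le e^{-p\kappa/2}$. So $\exp(-S^U(m,n)/\eta_{m+1})$ is a supermartingale in $n$, and the maximal inequality applies. ∎

### C. Growth of the Loadings

Lemma 5 of [1] gives $\|v_t\|^2=O(\tau_t)$. Our first theorem improves the exponent, with no assumption on the data.

**Theorem 1.** *For every stream and all $m<n$ with $D=\tau_n-\tau_m\ge2$,*

$$2\gamma\sum_{m<t\le n}\eta_ta_t^2\le\|v_n\|^2-\|v_m\|^2\le CD^{1-1/(2P)}\log D.$$

*Proof.* The first inequality follows from (4). For the second, Lemma 1 lets us assume that $D$ is large. Put $\theta_i=\theta_{i,P}(D)$ and

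$$\Psi(v)=\min_{L\subseteq[P]}\Big(Y_L-\sum_{i\le|L|}\theta_i^2\Big)\in[-P\theta_P^2,\,0].$$

Let $L$ attain the minimum at $v_t$, and put $l=|L|$ and $U=L^c$. Then $\Delta Y_L\le\Delta\Psi$.

Removing or adding one index shows that $|v_{tj}|\le\theta_l$ on $L$ and $|v_{tj}|\ge\theta_{l+1}$ on $U$. Steps are bounded, so the same holds at $v_{t-1}$ up to a factor 2. If $U\ne\emptyset$, it follows that $\epsilon_U\le CD^{-1/(2P)}$. By Lemma 2, or trivially if $U=\emptyset$,

$$\Delta\|v\|^2\le\Delta\Psi+C\eta_tD^{-1/(2P)}\log D.$$

Sum over $m<t\le n$ and use $\theta_P^2=D^{1-1/(2P)}\log D$. ∎

**Theorem 2.** *On a noisy stream, the trajectory almost surely has $k$ tiers for some random $k\in[P]$. If the step size is constant, then $B_0=\emptyset$. The scores satisfy*

$$|a_t|=O\big(\tau_t^{-1/(4k)}\sqrt{\log\tau_t}\big),$$

*and this order is attained at all large times with $I_t=1$.*

The proof is in Appendix A. Under a constant step, the growth exponents are therefore $\frac14$, or $(\frac18,\frac38)$, or $(\frac1{12},\frac3{12},\frac5{12})$, and so on. No other list occurs, whatever the noisy stream, $\gamma$ and $\eta$.

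Lemma 2 explains these numbers informally. Let $W_i$ be the size of tier $i$, and ignore logarithms. Squared norm enters the lowest tier at rate $W_1^{-2}$, crosses each gap at rate $W_{i-1}/W_i$, and accumulates at the top at rate $W_k^2/\tau$. Equating the rates gives $W_i=\tau^{(2i-1)/(4k)}$.

**Theorem 3.** *Let $P\ge3$ and let the stream be noisy. For every $v_0\ne0$, every sign vector $s$ and every permutation $\pi$, with positive probability the trajectory has the $P$ tiers $B_i=\{\pi(i)\}$ with signs $s$.*

The proof is in Appendix B. It follows that the bound of Theorem 1 is attained for $P\ge3$, including its logarithm.

### D. Limit of the Loss

Given $s$ and $\pi$, let $d(x)$ be the largest $i$ such that $s_{\pi(i)}x_{\pi(i)}\ne s_{\pi(P)}x_{\pi(P)}$. Put $d(x)=0$ if there is no such $i$.

**Theorem 4.** *On the event of Theorem 3, both $\widehat C_N$ and $\widehat{Re}_N$ equal*

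$$\frac{\log2}N\sum_{t\le N}d(x_t)+o(1).$$

The proof is in Appendix C. In such a state SLPCA acts as a decision list. It reproduces the bits from the top tier downward until the first disagreement, and assigns probability $1/2$ to that bit and all lower ones.

## IV. A Binary-State Example

Suppose that $P$ devices follow one switch. Let $x_{tj}=y_te_{tj}$, where $y_t$ is a uniform sign, $e_{tj}$ is a sign equal to $-1$ with probability $q\in(0,1/2)$, and all these variables are independent. Let $\mathsf H(q)=-q\log q-(1-q)\log(1-q)$.

**Theorem 5.** *Fix any $v_0\neq0$, $\gamma$, $\lambda$, $\eta$ and $\alpha$.*

1. *Almost surely $\limsup C_N\le P\,\mathsf H(q)$. If $P\ge3$, then with positive probability*
$$\lim\widehat C_N=\lim\widehat{Re}_N\ge(1-2q)(P-1)\log2.$$
2. *If $P\ge5$ and $q$ is small enough in terms of $P$, then with positive probability there is a single tier $B_1=[P]$.*

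*Proof of part 1.* Insert $v=N^{1/4}\mathbf 1$ and $a_t=y_tN^{-1/4}\log\frac{1-q}q$ in (1). The penalties are $O(\sqrt N)$, so the law of large numbers gives the bound on $C_N$.

Next apply Theorems 3 and 4 with opposite signs on the two top tiers. Then $d(x_t)=P-1$ whenever these two devices agree, which has probability at least $1-2q$. ∎

Part 2 is proved in Appendix D. Together with Theorem 3, it shows that the number of tiers is random even when the data law and the start are fixed.

For $P=8$ and $q=0.01$, the batch loss is eventually below $0.45$, while with positive probability the sequential loss has a limit above $4.75$. The zero model has loss about $5.55$. Thus the almost sure convergence of $\widehat C_N$ to the batch loss, stated in Theorem 1 of [1], does not hold for the recursion (2)–(3).

## V. Conclusion

On noisy streams, rank-one SLPCA settles into tiers, and the number of tiers fixes both the growth of the loadings and the decay of the scores. For $P\ge3$, every signed ordering of the variables is a possible final state, so the final signs and relative sizes of the loadings need not reflect the data.

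We give no quantitative bound on the probabilities in Theorem 3, and they may be very small. We have not determined which intermediate partitions occur for a given law, nor whether $B_0$ can be nonempty under a decreasing step size. Higher rank also remains open.

## Appendix

### A. Proof of Theorem 2

Almost surely the following two properties hold.

- **(F1)** For all large $m$, all $n>m$ and all $U$, we have $S^U(m,n)\ge-2\eta_{m+1}\log m$.
- **(F2)** For every $n_0$, there are infinitely many $m$ such that $I_t=1$ for $m-n_0<t\le m$, and $S^{[P]}(m,n)\ge-\eta$ for all $n>m$.

Property (F1) follows from Lemma 3 and the Borel–Cantelli lemma. The event at $m$ in (F2) has conditional probability at least $p^{n_0}(1-e^{-1})$ given $\mathcal F_{m-n_0}$. By Lévy's zero-one law, every tail union of these events has probability one.

Fix a path with both properties. The rest of the proof is deterministic, and constants may depend on the path.

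A *window* is an interval of steps $(m,n]$. Its duration is $D=\tau_n-\tau_m$, and $\delta$ denotes a change across it. Unless stated otherwise, $T=\tau_m$. The window is *fair* if $\sum_{m<t\le n}\eta_tI_t^U\ge pD/4$ for every nonempty $U$.

For $0<\sigma<1$, the *$\sigma$-windows* from a given time are consecutive windows, each closed as soon as $D\ge T^\sigma$. Along them $\sum D/T=\infty$. By (F1), all $\sigma$-windows that start late enough are fair.

**Lemma 4.** *Fix $K\ge1$. If $\epsilon$ is small enough and $\epsilon/K\le\epsilon_U\le K\epsilon$ throughout a fair window, then $\delta Y_U\asymp D\epsilon\log(1/\epsilon)$, with constants depending on $K$.*

*Proof.* Sum part 1 of Lemma 2. The terms with $I_t^U=1$ contribute at least $cD\epsilon\log(1/\epsilon)$, which dominates the negative terms, of total size $O(D\epsilon)$. ∎

Call $U$ *detached* if it is empty, or if $\epsilon_U(v_t)\le\tau_t^{-\beta}$ for some $\beta>0$ and all large $t$. In the next two lemmas, $U\ne[P]$ is detached, $L=U^c$ and $R=\sqrt{Y_L}$. We set $b=0$ if $U=\emptyset$.

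**Lemma 5.** *One of the following holds:*

- *(a) $R_t\ge\tau_t^\beta$ for some $\beta>0$ and all large $t$;*
- *(b) $\alpha>0$, $U\ne\emptyset$ and $R_t=O(b_t)$.*

*Proof.* Choose $\beta\in(0,1/4)$ with $b\le\tau^{-4\beta}$ at all large times, and consider only such times.

If $|a|<2b$, then $|\Delta R|\le C\eta_tb$ by (3). If $|a|\ge2b$, then $\Delta Y_L\ge\gamma\eta_ta^2$ by (4) and Lemma 2. So in every step

$$\Delta R\ge-C\eta_tb. \tag{7}$$

Suppose $I_t=1$ and take $a\geq 0$. Then $a\ge b$. Also (2) gives $\gamma a\ge w\psi(aw)$ for $w=\max_L|v_j|$, so $a\ge c\min(R,1/R)$. If $R\le1$, the margins in $L$ are bounded, and each $|v_j|$ with $j\in L$ grows by at least $c\eta_ta$. If $1/2\le R\le2\tau^\beta$, then $a\ge c/R\ge2b$, and so $\Delta Y_L\ge c\eta_t/R^2$. Hence, when $I_t=1$,

$$\Delta R\ge c\eta_t(R+b)\ \text{ if }R\le1,\qquad \Delta R\ge c\eta_t\tau^{-3\beta}\ \text{ if }\tfrac12\le R\le2\tau^\beta. \tag{8}$$

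*Case 1: $R\ge1$ infinitely often.* Start the $(\beta/2)$-windows at a late time with $R\ge1$. Within a window, $R$ falls by at most $CDT^{-4\beta}=o(1)$ and rises by $o(T^\beta)$.

If the window starts with $1\le R\le T^\beta$, then (7), (8) and fairness give $\delta R\ge cDT^{-3\beta}$. The increase of $T^\beta$ is of smaller order, because $4\beta<1$. These gains have infinite sum, so $R$ catches up with $T^\beta$. Afterwards $R\ge T^\beta-1$ at the start of every window. This gives (a) with exponent $\beta/2$.

*Case 2: $R<1$ eventually.* If $U=\emptyset$, then $R$ is positive and nondecreasing, and (8) contradicts $\sum\eta_tI_t=\infty$. So $U\ne\emptyset$.

Put $\xi=R/b$. As $W\to\infty$ and $|\Delta W|\le C\eta_t$, we have $\Delta\log b=o(\eta_t)$. By (7) and (8), there are a small $c_1>0$ and then a large $K$ such that, at all large times,

$$I_t=1\ \Rightarrow\ \Delta\xi\ge c_1\eta_t,\qquad \xi\ge K\ \Rightarrow\ \Delta\log\xi\ge c_1\eta_t(I_t-p/4). \tag{9}$$

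No large $m$ can satisfy both $\xi_m\ge Ke^{c_1\eta}$ and $\inf_nS^{[P]}(m,n)\ge-\eta$. Indeed, induction with (9) would give

$$\xi_n\ge K\exp\big(c_1p(\tau_n-\tau_m)/4\big)\quad\text{for all }n\ge m,$$

whereas $\xi\le W=O(\tau)$.

If $\alpha=0$, then (F2) and the first part of (9) produce such an $m$, so Case 2 is impossible. If $\alpha>0$, the condition on $S^{[P]}$ holds for all large $m$ by (F1). Hence $\xi$ is bounded, which is (b). ∎

**Lemma 6.** *In case (a), there is a nonempty $B\subseteq L$ such that $|v_{tj}|\asymp R_t$ for $j\in B$ and $U\cup B$ is detached.*

*Proof.* Choose $\beta\in(0,1/2)$ such that eventually $R\ge\tau^\beta$ and, by Lemma 2, $|\Delta Y_U|\le\eta_t\tau^{-\beta}$. List the numbers $|v_j|$, $j\in L$, as $w_1\ge w_2\ge\cdots$. Let $l$ be the largest index with $\liminf w_l/R>0$. If $l=|L|$, take $B=L$. Otherwise put

$$\rho=R^{-2}\sum_{i>l}w_i^2,\qquad\text{so that }\liminf\rho=0.$$

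For a small constant $\rho_0$, the inequality $\rho\le2\rho_0$ forces $w_{l+1}\le w_l/2$ at large times. Since steps are bounded, the set $B$ of the $l$ largest coordinates of $L$ cannot change while this inequality persists.

Put $\sigma=\beta/2$ and $\zeta=\sigma/(3P)$. Start the $\sigma$-windows at a late time with $\rho\le\rho_0$. Within a window, $R$ changes by a factor $1+o(1)$, and $\sqrt\rho$ changes by $O(D/R)=o(T^{-\zeta})$. By Theorem 1,

$$|\delta Y_L|\le\delta\|v\|^2+|\delta Y_U|=o(DT^{-\zeta}).$$

Suppose a window starts with $T^{-2\zeta}\le\rho\le\rho_0$. Then $\epsilon_{U\cup B}\asymp\sqrt\rho$ throughout it, with constants independent of $\rho_0$. For small $\rho_0$, Lemma 4 gives

$$\delta Y_B=\delta Y_{U\cup B}-\delta Y_U\ge cDT^{-\zeta}.$$

Now $1-\rho=Y_B/Y_L$, and $Y_L=o(T^{1-\zeta})$ by Theorem 1. Hence $\delta\rho\le-D/T$, and so $\delta\log(\rho T^{2\zeta})\le-D/(2T)$.

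It follows that $\rho T^{2\zeta}$ falls below 1. A window that starts with $\rho T^{2\zeta}\le1$ keeps this quantity below 2, and above 1 it decreases again. Therefore $\rho=O(\tau^{-2\zeta})$, the set $B$ stays fixed, and $\epsilon_{U\cup B}=O(\tau^{-\zeta})$. ∎

The last lemma identifies the rates. Fix disjoint nonempty sets $B_1,\dots,B_k$, and write $Y_i=Y_{B_i}$ and $U_i=B_i\cup\dots\cup B_k$. For a clock value $T$, which here need not equal $\tau_m$, put

$$X_i=\log\frac{Y_i}{\theta_{i,k}(T)^2},\qquad H=\max_i\frac{|X_i|}{\sqrt i}.$$

**Lemma 7.** *Given $\beta\in(0,1)$ and $K\ge1$, there are $H_0\ge2$, $T_0$ and $c>0$ with the following property. Let $T\ge T_0$, and consider a fair window with $T^{\beta/2}\le D\le T^{\beta/2}+\eta$. Suppose that throughout it, with $i$ ranging over $2,\dots,k$,*

$$Y_1\ge T^\beta,\qquad Y_i\ge T^\beta Y_{i-1},\qquad Y_k\le T, \tag{10}$$

$$\frac{\epsilon_{U_1}Y_1}{\log T}\in[1/K,K],\qquad \epsilon_{U_i}\sqrt{Y_i/Y_{i-1}}\in[1/K,K]. \tag{11}$$

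*Let $H'$ be the value of $H$ at the end of the window, with clock $T+D$. Then $H'\le\max(H_0,\,H-cD/T)$.*

*Proof.* Each $Y_i$ changes by $O(D)=o(Y_i)$, so each $X_i$ changes by $o(1)$. We may therefore assume $H\ge H_0-1$, and we need only treat indices with $|X_i|\ge\sqrt i\,(H-1)$.

Put $g_1=e^{-X_1}$, $g_i=e^{(X_{i-1}-X_i)/2}$ for $2\le i\le k$, and $g_{k+1}=0$. Since $\log(1/\epsilon_{U_i})\asymp\log T$, Lemma 4 gives $\delta Y_{U_i}\asymp g_iDT^{-1/(2k)}\log T$. Subtracting consecutive relations yields

$$\frac{\delta Y_i}{Y_i}=DT^{-i/k}e^{-X_i}(\kappa_ig_i-\kappa_{i+1}g_{i+1}),\qquad \kappa_i\asymp1. \tag{12}$$

The increase of $\log\theta_{i,k}^2$ lies between $D/(4kT)$ and $2D/T$. The numbers $\omega_i=(\sqrt i-\sqrt{i-1})/2$ are positive and strictly decreasing.

If $X_i>0$, then $g_i\le Ce^{-\omega_iH}$, while $g_{i+1}\ge ce^{-\omega_{i+1}H}$ for $i<k$. For large $H_0$, (12) gives $\delta Y_i\le0$ if $i<k$, and $\delta Y_k/Y_k\le D/(8kT)$ if $i=k$. In both cases $\delta X_i\le-D/(8kT)$.

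If $X_i<0$, then $g_i\ge ce^{\omega_iH}$ and $g_{i+1}\le Ce^{\omega_{i+1}H}$. For large $H_0$, (12) gives $\delta Y_i/Y_i\ge6D/T$, so $\delta X_i\ge D/T$. ∎

Now we prove Theorem 2. Start from $U=\emptyset$, where case (a) must hold. Apply Lemmas 5 and 6 repeatedly, until $U=[P]$ or case (b) occurs. Call the sets obtained $B_k,\dots,B_1$, in that order, and call the remainder $B_0$. If $\alpha=0$, then $B_0=\emptyset$.

Every $U_i$ is detached, and the loadings within each $B_i$ are comparable. The loadings in $B_0$ are $O(b)$, where $b$ refers to $U_1$. Together with Theorem 1, this gives (10) and (11) in all late $(\beta/2)$-windows, for suitable $\beta$ and $K$.

Since $\sum D/T=\infty$, Lemma 7 shows that $H$ is eventually bounded. Thus $|v_{tj}|\asymp\theta_{i,k}(\tau_t)$ on $B_i$, and $b\asymp\tau^{-1/(4k)}\sqrt{\log\tau}$. The signs on $U_1$ are eventually constant because steps are bounded.

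Finally, part 2 of Lemma 2 gives either $|a|\le2b$ or $\gamma a^2/2\le\Phi_{B_0}\le C|a|b$. So $|a|=O(b)$. Part 3 gives the matching lower bound when $I_t=1$. ∎

### B. Proof of Theorem 3

After relabeling and flipping coordinates, we may take $s=\mathbf 1$ and $\pi$ the identity. Write $\theta_j=\theta_{j,P}(T)$, and let $C_0$ bound every $|\Delta v_j|$.

For every large $T$, we construct a finite input sequence after which $|v_j-\theta_j|\le C_0$ for all $j$. On a noisy stream, any finite sequence occurs, up to irrelevant signs, with positive probability.

We use one consequence of Lemma 1 repeatedly. As long as $v$ is bounded and $\langle x,v\rangle$ is bounded below by a positive constant, each $v_j$ moves in the direction $x_j$ by at least $c\eta_t$. These amounts have infinite sum.

*Step 1: reaching the diagonal.* Repeat a pattern $x$ with $\langle x,v\rangle>0$. All the numbers $x_jv_j$ increase, and larger ones increase less. So their differences stay bounded, and they tend to infinity. We thus reach $v=Mx+O(1)$ with $M$ arbitrarily large.

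As $P\ge3$, any pattern differing from $x$ in one place then has positive inner product with $v$. Starting from $x=\operatorname{sgn}v_0$ and changing one sign at a time, we reach $v=M\mathbf 1+O(1)$, with an error independent of $M$.

*Step 2: making $v_P$ dominant.* Let $L=[P-1]$ and $u=\max_Lv_j$. While $u\ge M/(2P)$ and $v_P\le2PM$, feed the pattern with a single $-1$, placed at a coordinate of $L$ attaining $u$. We claim that $v_P$ increases, $Y_L$ decreases, and the differences within $L$ remain $O(1)$.

Suppose this has held so far. Then $u\le M+O(1)$ and $\langle x,v\rangle\ge v_P-O(1)\ge M/2$. Lemma 1 gives $a\ge c/M$ and $au\le P$. Hence $a\asymp1/M$ and $\phi(z_P)\ge c$. By (4), for large $M$,

$$\Delta v_P^2\ge c\eta_t,\qquad \Delta Y_L\le-2\eta_t\phi(z_P)+C\eta_ta^2<0.$$

Within $L$, $v_i>v_j$ implies $\Delta v_i\le\Delta v_j$. So no difference exceeds the larger of its initial size and $2C_0$. This proves the claim, and shows that the step ends in finite time. Under either stopping condition, for large $M$,

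$$v_P\ge\sum_{j<P}|v_j|+PC_0+1.$$

*Step 3: placing the loadings.* Feed $x_P=1$ and $x_j=-\operatorname{sgn}v_j$ for $j<P$. Each such $|v_j|$ stays below the larger of its initial value and $C_0$. Thus $\langle x,v\rangle\ge1$, and $v_P$ increases without bound. Take $T$ large and continue until $v_P$ first exceeds $\theta_P/2$.

Then keep $x_P=1$, and for $j<P$ take $x_j=1$ exactly when $v_j<\theta_j$. Since $\theta_{P-1}=o(\theta_P)$, we still have $\langle x,v\rangle\ge1$. Stop when $v_P$ first exceeds $\theta_P$.

Until it reaches its target, each $v_j$ gains at least as much as $v_P$, which gains at least $\theta_P/2-C_0$ in all. So each target is reached. Afterwards $v_j$ stays within $C_0$ of it.

*Step 4: staying there.* Set a clock to $T$ and advance it by $\eta_t$ at each later step. Put $\beta=1/(3P)$, and form the $(\beta/2)$-windows using this clock. By Lemma 3, the conditional probability that some window is unfair is at most

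$$2^P\sum_{l\ge0}\exp\big(-p(T+l)^{\beta/2}/(4\eta)\big),$$

which is below $1/2$ for large $T$.

Apply Lemma 7 with $B_i=\{i\}$ and $K=6P$. Initially $H\le1$. For large $T$, the bound $H\le H_0$ at the start of a window implies (10) and (11) throughout it. If all windows are fair, induction gives $H\le H_0$ at the start of every window.

The clock differs from $\tau_t$ by a constant, and the loadings stay too large to change sign. This proves the theorem. ∎

### C. Proof of Theorem 4

Again take $s=\mathbf 1$ and $\pi$ the identity, and normalize $x_{tP}=1$. Then $a_t>0$ for large $t$. Let $d=d(x_t)$ and $U=\{d+1,\dots,P\}$.

Inequality (6) holds for this pattern, because it only uses agreement on $U$. Its right side tends to zero, so $z_j\to+\infty$ for $j>d$.

If $d\ge1$, then $-P\le z_d<0$. The separation of the tiers gives $z_j\to0$ for $j<d$. By (4),

$$|z_d|/2\le-\phi(z_d)\le\sum_{j\ne d}\phi(z_j)\to0.$$

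Thus $d$ margins tend to zero and the others tend to $+\infty$. Consequently

$$\sum_j\ell(r_jz_{tj})=d(x_t)\log2+o(1), \tag{13}$$

uniformly for multipliers $r_j$ in any compact subset of $(0,\infty)$. Taking $r_j=v_{tj}/v_{t-1,j}$ proves the claim for $\widehat{Re}_N$.

For $\widehat C_N$, take $r_j=v_{Nj}/v_{t-1,j}$. All growth exponents are below $1/2$, so $c\le r_j\le C\sqrt{N/t}$ for $t_0\le t\le N$, with $t_0$ fixed.

For fixed $\varepsilon>0$, (13) applies to the terms with $t\ge\varepsilon N$. Since $z_{tj}\ge-P$, the terms with $t_0\le t<\varepsilon N$ contribute $O(\sqrt\varepsilon)$ to the average. The first $t_0$ terms contribute $O(\|v_N\|/N)=o(1)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### D. Proof of Theorem 5, Part 2

For $v$ in the open positive orthant and $x\ne\pm\mathbf 1$, put $f_x(v)=\min_a\sum_j\ell(ax_jv_j)$. The minimizer is finite and nondegenerate, so $f_x$ is smooth and invariant under scaling of $v$. Set $f_{\pm\mathbf 1}=0$ and $F=Ef_{x_t}$.

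By permutation symmetry and scale invariance, $\nabla F(\mathbf 1)=0$, and $\nabla^2F(\mathbf 1)$ is a multiple of the projection onto $\mathbf 1^\perp$. We compute its trace.

Let $x$ have exactly one entry $-1$, and write $h(a,v)=\sum_j\ell(ax_jv_j)$. At $v=\mathbf 1$ the minimizer is $a=\log(P-1)$. With $\kappa=(P-1)/P^2$, the second derivatives of $h$ there are

$$h_{aa}=P\kappa,\qquad h_{jj}=a^2\kappa,\qquad h_{aj}=a\kappa-x_j\psi(ax_j).$$

Also $\sum_jx_j\psi(ax_j)=0$ and $\sum_j\psi(ax_j)^2=P\kappa$. Therefore

$$\operatorname{tr}\nabla^2f_x(\mathbf 1)=\sum_j\Big(h_{jj}-\frac{h_{aj}^2}{h_{aa}}\Big)=\Big(\frac{(P-1)\log(P-1)}P\Big)^2-1.$$

This is positive for $P\ge5$. These patterns and their negatives have total probability $Pq+O(q^2)$, while the other nonconstant patterns have probability $O(q^2)$. For small $q$, the ray through $\mathbf 1$ is thus a strict local minimum of $F$, up to scaling.

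Take a narrow circular cone around this ray, and let $r=\|v\|$ be large. In the cone, every pattern gives

$$\Delta v=-\eta_t\big(\nabla f_x(v)+O(r^{-3}\log^2r)\big). \tag{14}$$

For $x\ne\pm\mathbf 1$, this follows from the implicit function theorem, since the ridge coefficient of the rescaled score $ra$ is $\gamma/r^2$. For $x=\pm\mathbf 1$, use $\Delta v_j=\eta_t\phi(z_j)/v_j$ and the bound $0\le\phi(z_j)\le\Phi_{[P]}\le Cr^{-2}\log^2r$ from Lemma 2.

As $\nabla F=O(r^{-1})$ and $\nabla^2F=O(r^{-2})$, (14) gives

$$E(\Delta F\mid\mathcal F_{t-1})\le-\eta_t\|\nabla F\|^2+C\eta_t\|\nabla F\|\,r^{-3}\log^2r+C\eta_t^2r^{-4}\le C\eta_tr^{-4}.$$

On the other hand, $0\le\Delta r^2\le C$, and Lemma 2 gives $E(\Delta r^2\mid\mathcal F_{t-1})\ge c\eta_tr^{-2}\log^2r$. Hence

$$E\big(\Delta(1/\log r)\mid\mathcal F_{t-1}\big)\le-c\eta_tr^{-4}.$$

For a large constant $A$, the process $Z=F(v)-F(\mathbf 1)+A/\log r$, stopped on leaving the cone, is therefore a nonnegative supermartingale. At exit it exceeds a fixed positive constant.

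Step 1 of Appendix B reaches $M\mathbf 1+O(1)$ with positive probability, and the value of $Z$ there tends to zero as $M\to\infty$. By the maximal inequality, the trajectory then stays in the cone forever with positive probability. All loadings are comparable on that event, so Theorem 2 gives the single tier $B_1=[P]$. ∎
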